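\documentclass[11pt,oneside]{amsart}
\usepackage{geometry,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hnu}{\hat\nu}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title[The Sinkhorn algorithm at arbitrary resolution]{The Sinkhorn algorithm and parabolic optimal transport at arbitrary spatial resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Sinkhorn iteration follows the parabolic optimal transport equation with no relation imposed between the regularization parameter $\e$ and the resolution $h$ of the discretized marginals. For arbitrary point clouds the uniform error is $O(\e+h)$, independently of the number of iterations. For grids on the torus it is $O(\e+he^{-\e/(Ch^2)})$, and an example shows that this is sharp up to the constant in the exponent. This improves a theorem of Berman, in which $h$ has to be smaller than $\sqrt\e$ by a power of $\e$ and the error bound grows with time. The estimate for point clouds also holds for general costs on compact manifolds, as long as the parabolic solution is regular.
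\end{abstract}
\maketitle

\section{Introduction}

The Sinkhorn algorithm is now a standard numerical method for optimal transport between densities \cite{Cu,PC}. Two small parameters have to be chosen before it is run: the entropic regularization $\e$, and the resolution $h$ of the point clouds that replace the densities. Berman \cite{Be} discovered that, if one iteration is counted as a time step of length $\e$, the iterates approximate a parabolic Monge--Amp\`ere equation. His theorem requires the point clouds to be accurate quadrature rules on the scale $\sqrt\e$ of the kernel, and its error bound grows with the number of iterations.

The purpose of this paper is to remove both restrictions and to determine how the error depends on the two parameters jointly.

\subsection{Background and setup}

\subsubsection{The Sinkhorn iteration on the torus}
Let $T^n=\R^n/\Z^n$, let $c(x,y)=d(x,y)^2/2$, and let $\mu=e^{-f}dx$ and $\nu=e^{-g}dy$ be probability measures. A \emph{discretization} of $(\mu,\nu)$ will mean any pair $(\hmu,\hnu)$ of probability measures. Given a real number $k\ge1$, put $\e=1/k$ and
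\begin{equation}\label{eq:T}
T_{\hmu}u=\e\log\int e^{-(c(x,\cdot)+u(x))/\e}d\hmu(x),\qquad
T_{\hnu}v=\e\log\int e^{-(c(\cdot,y)+v(y))/\e}d\hnu(y).
\end{equation}
The \emph{log Sinkhorn iteration} starting at $u_0$ is
\[
u^{(k)}_{m+1}=Su^{(k)}_m,\qquad S:=T_{\hnu}\circ T_{\hmu},\qquad u_0^{(k)}=u_0 .
\]
When $\hmu$ and $\hnu$ are supported on points $x_i$ and $y_j$, this is the alternate scaling of the rows and columns of the matrix $(e^{-kc(x_i,y_j)})$, written in logarithmic variables.

The basic example is the \emph{grid discretization}. Here $1/h$ is an integer, $\lambda_h$ is the uniform probability measure on the grid $\Lambda_h=(h\Z/\Z)^n$ with $N=h^{-n}$ points, and $\hmu$, $\hnu$ are the normalizations of $e^{-f}\lambda_h$, $e^{-g}\lambda_h$.

\subsubsection{The parabolic limit}
As in \cite{Be}, we assume that for some $\alpha>0$
\begin{equation}\label{eq:data}
f,g\in C^{2,\alpha}(T^n),\qquad u_0\in C^{4,\alpha}(T^n),\qquad I+\nabla^2u_0>0 .
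\end{equation}
The parabolic optimal transport equation
\begin{equation}\label{eq:pde}
\partial_tu_t=\log\det(I+\nabla^2u_t)-g(x+\nabla u_t)+f
\end{equation}
then has a global solution with initial value $u_0$, which converges exponentially to an optimal transport potential $u_\infty$. Berman's theorem \cite[Theorem 1.2]{Be} states that, on the grid with $h=1/k$,
\begin{equation}\label{eq:berman}
\sup_{T^n}|u^{(k)}_m-u_{m/k}|\le C\,\frac mk\,k^{-1}.
\end{equation}
For $C^\infty$ data he allows $h=O(k^{-\beta})$ for any $\beta>1/2$ \cite[Section 5.4]{Be}.

\subsubsection{The discrepancy of a discretization}
Let $W_\infty$ be the $\infty$-Wasserstein distance, that is, the least $r$ such that two measures have a coupling supported in $\{d\le r\}$. Let $P_s=e^{s\Delta/2}$ be the heat semigroup. We set
\begin{equation}\label{eq:eta}
\eta(s):=W_\infty(P_s\hmu,P_s\mu)+W_\infty(P_s\hnu,P_s\nu),\qquad s\ge0 .
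\end{equation}
On the torus $\eta$ is non-increasing. It measures the part of the discretization error that remains visible at the length scale $\sqrt s$.

\subsection{Main results in the torus setting}

\begin{thm}\label{thm:main}
(Arbitrary discretizations). Assume \eqref{eq:data}. There are constants $a,C>0$, depending only on $f$, $g$ and $u_0$, such that for all probability measures $\hmu,\hnu$, all $k\ge1$ and all $m\ge0$
\[
\sup_{T^n}|u^{(k)}_m-u_{m/k}|\le C\big(k^{-1}+\eta(a/k)\big)\le C\big(k^{-1}+W_\infty(\hmu,\mu)+W_\infty(\hnu,\nu)\big).
\]
\end{thm}

Thus the parabolic limit holds whenever $k\to\infty$ and the discretizations converge in $W_\infty$, however slowly. The kernel may be far narrower than the spacing of the points. Random points are allowed too. For empirical measures of $N$ independent samples and $n\ge3$, one has $\eta(0)\le C(\log N/N)^{1/n}$ with probability at least $1-CN^{-2}$ \cite[Theorem 2]{GGHS}, and on this event the theorem applies to all $k$ and $m$ at once.

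For grids the smoothing in \eqref{eq:eta} gains an exponential factor, and the resulting estimate is sharp. Write
\[
E(k,h):=\sup_{m\ge0}\,\sup_{T^n}|u^{(k)}_m-u_{m/k}|
\]
for the error of the grid discretization.

\begin{thm}\label{thm:grid}
(Grids). Assume \eqref{eq:data}. Then, for all $k\ge1$ and all grids,
\begin{equation}\label{eq:upper}
E(k,h)\le C\big(k^{-1}+h\,e^{-1/(Ckh^2)}\big).
\end{equation}
Conversely, in every dimension there are fixed $f,g\in C^\infty(T^n)$ such that, with $u_0=0$,
\begin{equation}\label{eq:lower}
E(k,h)\ge C^{-1}\big(k^{-1}+h\,e^{-2\pi^2/(kh^2)}\big)
\end{equation}
whenever $k\ge C$, $1/h\ge C$ and $1/h\equiv3\pmod 4$. The lower bound already holds for the distance between $\lim_mu_m^{(k)}$ and $u_\infty$.
\end{thm}

For $h=1/k$ the estimates \eqref{eq:berman} and \eqref{eq:upper} together give the bound $C\min\{m/k,1\}k^{-1}$. Letting time tend to infinity, we obtain the following.

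\begin{cor}\label{cor:constr}
(Approximation of the optimal transport potential). Assume \eqref{eq:data}. There are constants $A$ and $C$ such that, for $k\ge2$, on a grid with $N\ge A(k\log k)^{n/2}$ points,
\[
\sup_{T^n}|u_m^{(k)}-u_\infty|\le Ck^{-1}\qquad\text{for all }m\ge Ak\log k.
\]
In particular, for a suitable $k$, the accuracy $O(h^2\log(1/h))$ is reached in $O(h^{-2})$ iterations. In general neither the order $(k\log k)^{n/2}$ nor the order $h^2\log(1/h)$ can be improved.
\end{cor}

The corresponding result of \cite{Be} has the error $k^{-1}\log k$. It uses $N=k^n$ points, or $k^{n\beta}$ points with $\beta>1/2$ for smooth data.

\subsection{Generalizations}
Theorem \ref{thm:main} is deduced from Theorem \ref{thm:general}, which concerns a general cost on compact manifolds and holds as long as the parabolic solution is regular. It applies for all times to the squared distance on the round sphere and to the reflector antenna cost. The local density property assumed in \cite[Theorem 5.7]{Be} is not needed. To get the error $O(1/k)$ it is enough that $P_{a/k}(\hmu-\mu)$ and $P_{a/k}(\hnu-\nu)$ be $O(1/k)$ uniformly (Lemma \ref{lem:moser}).

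\subsection{Relation to previous results}
Since \cite{Be}, the scaling limit has been studied at the two ends of the range of parameters. Deb, Kim, Pal and Schiebinger \cite{DKPS} treat undiscretized marginals, and identify the limit of the marginals of the iterates with a Wasserstein mirror gradient flow. Wang \cite{Wa} fixes a finite problem, lets $\e\to0$, and obtains a piecewise linear ``cold Sinkhorn'' dynamics. He leaves open what happens between his regime and Berman's. Theorems \ref{thm:main} and \ref{thm:grid} cover the whole range on the torus. They also show that the cold dynamics on a grid stays within $O(h)$ of $u_t$ for all time.

Deligiannidis, De Bortoli and Doucet \cite{DDD} prove stability of the iterates in the marginals, uniformly in $m$, with a constant that blows up as $\e\to0$. The effect of a grid on the entropic \emph{cost} is estimated in \cite{CRLVP}. For undiscretized marginals, rates of convergence of the iterates to the fixed point are given in \cite{CDV}, and of the fixed point to the optimal transport potential in \cite{LR}.

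\subsubsection{The method}
The proof of \eqref{eq:berman} adds up pointwise consistency errors, using that $S$ does not increase uniform distances. Here the pointwise error per unit time can be of order one, so that argument is not available. We show instead that the error is small in a negative norm. By duality, this lets us correct a Gaussian coupling of the discretized measures so that its marginals become exact (Proposition \ref{prop:coupling}). The corrected coupling yields an energy inequality for the exponential moments of $u_m^{(k)}-u_{m/k}$. Iterating it gives an upper bound, and the lower bound comes from the dual iteration.

Several ingredients are borrowed. The iteration is that of Moser \cite{Mo64}, in the form used by Alikakos \cite{Al}, although we start it from exponents close to zero. Exponential moments of infimal convolutions were used by Bobkov, Gentil and Ledoux \cite{BGL}. The comparison of functions on a point cloud with smooth functions, and the role of $W_\infty$, come from the theory of graph Laplacians \cite{BIK,GGHS}. Gaussian smoothing of transport distances appears in \cite{GG}. Finally, the limit of our energy inequality at exponent zero is a version of Berman's observation that $\int u^{(k)}_md\hmu$ decreases.

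\subsection{Organization}
Section \ref{sec:setup} describes the general setting. Section \ref{sec:coupling} constructs the corrected coupling and proves a Nash type inequality. The convergence theorem is proved in Section \ref{sec:conv} and the results on grids in Section \ref{sec:grid}. Section \ref{sec:outlook} lists what remains open. The appendix contains a computation with Gaussians.

\section{General setup and preliminaries}\label{sec:setup}

Let $X$ and $Y$ be compact connected Riemannian manifolds of dimension $n$, without boundary. Let $\mu=e^{-f}dx$ and $\nu=e^{-g}dy$ be probability measures with $f,g\in C^2$, and let $c:X\times Y\to(-\infty,\infty]$ be lower semicontinuous. Formulas \eqref{eq:T} and \eqref{eq:eta} keep their meaning. The transforms \eqref{eq:T} reverse order and turn the addition of a constant into its subtraction. Hence they do not increase uniform distances, and $S$ preserves order.

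\subsection{Regular solutions of the parabolic equation}

\begin{defn}
Let $J$ be $[0,t_*]$ or $[0,\infty)$. A \emph{regular solution} on $J$ consists of functions $u_t\in C^2(X)$ and $v_t\in C^2(Y)$, of class $C^2$ in $t$, and diffeomorphisms $F_t:X\to Y$ with inverses $G_t$, with the following properties. Put $D_t(x,y)=c(x,y)+u_t(x)+v_t(y)$. Then, uniformly in $t\in J$:
\begin{itemize}
\item[(R1)] $F_t$ and $G_t$ are bounded in $C^2$. The function $D_t$ vanishes on the graph of $F_t$, is bounded in $C^4$ on the $C^{-1}$-neighbourhood of this graph, and satisfies $D_t(x,y)\ge d(x,G_ty)^2/C$ on $X\times Y$.
\item[(R2)] $e^{\dot u_t}\mu=(G_t)_*\nu$ and $e^{\dot v_t}\nu=(F_t)_*\mu$.
\item[(R3)] $\|\dot u_t\|_{C^2}+\|\dot v_t\|_{C^2}+\|\ddot u_t\|_\infty+\|\ddot v_t\|_\infty\le Ce^{-2\gamma t}$ for some $\gamma\in(0,1]$.
\end{itemize}
\end{defn}

By (R1), $v_t=\sup_x(-c(x,\cdot)-u_t(x))$ and $\dot v_t=-\dot u_t\circ G_t$. So the two identities in (R2) are equivalent, and the first is the parabolic optimal transport equation. The definition is symmetric in $X$ and $Y$.

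\begin{example}\label{ex:torus}
Assume \eqref{eq:data}. By \cite[Proposition 4.5 and Appendix B]{Be}, the solution of \eqref{eq:pde} satisfies, for some $\alpha'>0$,
\begin{equation}\label{eq:apriori}
C^{-1}I\le I+\nabla^2u_t\le CI,\qquad\|u_t\|_{C^{4,\alpha'}}\le C,\qquad\|u_t-u_\infty\|_\infty\le Ce^{-t/C}.
\end{equation}
It is regular on $[0,\infty)$, with $F_t(x)=x+\nabla u_t(x)$. Indeed, let $\phi=u_t+|x|^2/2$ on $\R^n$, with Legendre transform $\phi^*$. Then $D_t$ is the minimum, over the lifts of $x$, of $\phi(x)+\phi^*(y)-x\cdot y$. This expression is comparable to $|x-\nabla\phi^*(y)|^2$, so near the graph only one lift competes, and (R1) follows. By interpolation $u_t\to u_\infty$ exponentially in $C^4$. Now (R3) follows from \eqref{eq:pde}, its time derivative, and $\dot v_t=-\dot u_t\circ G_t$.
\end{example}

\begin{example}
Let $u_t$ be a smooth solution on $X\times[0,t_*]$ with values in the space $\mathcal H$ of \cite[Definition 5.3]{Be}. This means that $D_t\ge0$ vanishes exactly on the graph of a diffeomorphism, near which $c$ is smooth. Assume that $\det\partial_x\partial_yc\neq0$ there. Then $\partial_x^2D_t=-\partial_x\partial_yc\cdot\partial F_t$ is positive definite on the graph, and the solution is regular by compactness and lower semicontinuity.

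Under the hypotheses of Kim, Streets and Warren \cite[Theorem 1.1]{KSW} (see also \cite[Theorem 5.8]{Be}), the solution exists for all time, is bounded in every $C^j$, and converges exponentially to an element of $\mathcal H$. The same argument on the compact interval $[0,\infty]$ shows that it is regular on $[0,\infty)$. This covers the costs $d^2/2$ and $-\log|x-y|$ on the round sphere, with smooth $f$, $g$ and $u_0\in\mathcal H$.
\end{example}

From now on a regular solution is fixed. Constants $C$, and those implicit in $O(\cdot)$, depend only on $X,Y,f,g$ and the bounds in (R1)--(R3).

\subsection{The heat kernel}
Let $H_s(x,x')$ be the kernel of $P_s$. We use the following classical facts for $0<s\le1$ \cite{BGV,RS}:
\begin{gather}
H_s+\sqrt s\,|\nabla H_s|\le Cs^{-n/2}e^{-d^2/(Cs)},\notag\\
H_s=(2\pi s)^{-n/2}e^{-d^2/(2s)}\big(1+O(d^2+s)\big)\quad\text{near the diagonal},\label{eq:heat}\\
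|\nabla P_s\zeta|\le C_0P_s|\nabla\zeta|,\qquad W_\infty(P_s\mu_0,P_s\mu_1)\le C_0W_\infty(\mu_0,\mu_1).\label{eq:contr}
\end{gather}
Here $C_0\ge1$, and $C_0=1$ on the torus.

Given a length $\ell\in(0,1]$, the symbol $\Gamma(x,x')$ stands for $C\ell^{-n}e^{-d(x,x')^2/(C\ell^2)}$, where $C$ may increase from one occurrence to the next. With this convention
\[
d(x,x')\Gamma(x,x')\le\ell\,\Gamma(x,x'),\qquad \Gamma(x,x')\Gamma(x',x'')\le\Gamma(x,x')\Gamma(x,x'').
\]
We write $\|\cdot\|_1$ for the $L^1$-norm with respect to volume. For $\zeta\in C^1(X)$,
\begin{equation}\label{eq:transl}
\iint\Gamma(x,x')\,|\zeta(x)-\zeta(x')|\,dx\,dx'\le C\ell\|\nabla\zeta\|_1 .
\end{equation}
To see this, write $x'=\exp_x\xi$, bound the difference by $|\xi|\int_0^1|\nabla\zeta|(\exp_xr\xi)\,dr$, and use that the geodesic flow preserves $|\xi|$ and the Liouville measure. In particular $\|\zeta-P_s\zeta\|_1\le C\sqrt s\|\nabla\zeta\|_1$, and $\|\zeta\|_1\le C\|\nabla\zeta\|_1$ if $\zeta$ has mean zero.

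The next lemma is Moser's deformation argument \cite{Mo65}.

\begin{lem}\label{lem:moser}
Let $\rho_0,\rho_1\ge1/C$ be smooth probability densities with $\rho_0-\rho_1=\operatorname{div}\xi+r$, where $\xi$ is a $C^2$ vector field. Then $W_\infty(\rho_0dx,\rho_1dx)\le C(\|\xi\|_\infty+\|r\|_\infty)$.
\end{lem}
\begin{proof}
The function $r$ has mean zero, and $\|\nabla\Delta^{-1}r\|_\infty\le C\|r\|_\infty$ because the gradient of the Green function is integrable. The flow of $(\xi+\nabla\Delta^{-1}r)/((1-t)\rho_0+t\rho_1)$, $0\le t\le1$, carries $\rho_0dx$ to $\rho_1dx$.
\end{proof}

\section{Gaussian couplings of the discretized measures}\label{sec:coupling}

In this section we fix $t\in J$ and omit it from the notation. Let
\[
A_X(y)=\nabla_x^2D(Gy,y),\qquad A_Y(x)=\nabla_y^2D(x,Fx).
\]
These matrices are uniformly bounded and uniformly positive. Choose $a\in(0,1/2]$, independently of $t$, such that $(I+A_X)^{-1}\ge2aI$ and $(I+A_Y)^{-1}\ge2aI$. This is the constant in the main theorems.

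We assume given positive numbers $\ell$ and $\delta$ with
\begin{equation}\label{eq:scales}
\ell^2+\eta(a\ell^2)\le\delta,\qquad\tau:=\delta/\ell\le\tau_0 .
\end{equation}
Here $\tau_0<1$ is small. It will be decreased finitely many times, and the constants of this section do not depend on it. Note that $\ell\le\tau$. Put
\[
P=P_{\ell^2},\qquad H=H_{\ell^2},\qquad K(x,y)=(2\pi\ell^2)^{-n/2}e^{-D(x,y)/\ell^2}\le\Gamma(x,Gy).
\]

\subsection{Numerical integration at scale $\ell$}

\begin{lem}\label{lem:quad}
The following statements hold, as do their analogues on $Y$.
\begin{enumerate}
\item[(i)] $|\int P\zeta\,d(\hmu-\mu)|\le C\delta\|\nabla\zeta\|_1$ for $\zeta\in C^1(X)$.
\item[(ii)] For a constant $L$ and all $x$, we have $\hmu(B(x,L\ell))\ge\ell^n/C$ and $\int\Gamma(x,x')d\hmu(x')\le C$. In particular $\|P\zeta\|_{L^1(\hmu)}\le C\|\zeta\|_1$.
\item[(iii)] $|\int K(x,y)H(x,x')\,d(\hmu-\mu)(x)|\le\tau\,\Gamma(x',Gy)$ for all $x'$ and $y$.
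\end{enumerate}
\end{lem}
\begin{proof}
The measure $P_{a\ell^2}\mu$ has bounded density and can be coupled to $P_{a\ell^2}\hmu$ with displacements at most $\delta<\ell$. Hence, for $\psi\in C^1(X)$,
\begin{equation}\label{eq:Q0}
\Big|\int P_{a\ell^2}\psi\,d(\hmu-\mu)\Big|\le C\delta\int\sup_{B(x,\ell)}|\nabla\psi|\,dx .
\end{equation}
For $\psi=P_{(1-a)\ell^2}\zeta$ the supremum is at most $\int\Gamma(x,x')|\nabla\zeta(x')|dx'$ by \eqref{eq:contr}. This gives (i).

For $\psi=H_{(1-a)\ell^2}(\cdot,x')$ we get $|P\hmu-P\mu|\le C\tau$, so $C^{-1}\le P\hmu\le C$. The upper bound and \eqref{eq:heat} give $\hmu(B(x,\ell))\le C\ell^n$, and summation over a covering by such balls gives $\int\Gamma d\hmu\le C$. The complement of $B(x,L\ell)$ therefore contributes at most $Ce^{-L^2/C}$ to $P\hmu(x)$. For $L$ large, the lower bound on $P\hmu$ now gives the rest of (ii). Statement (iii) is proved in the appendix.
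\end{proof}

Let $Q(y)=e^{f(Gy)}\sqrt{\det A_X(y)}$. This function and its reciprocal are bounded in $C^2$. Since $D$ and its differential vanish on the graph, $A_X(Fx)=dF^TA_Y(x)\,dF$. The classical Laplace method, with a $C^4$ phase and a $C^2$ amplitude, and (R2) therefore give
\begin{equation}\label{eq:laplace}
\int KQ\,d\mu(x)=1+O(\ell^2),\qquad\int KQ\,d\nu(y)=e^{f-g\circ F}|\det dF|+O(\ell^2)=e^{\dot u}+O(\ell^2).
\end{equation}
The discrete counterpart of the measure $\pi^c:=KQ\,\mu\otimes\nu$ is the probability measure
\[
\pi:=\frac{K(x,y)}{Z(y)}\,\hmu\otimes\hnu,\qquad Z(y):=\int K(x,y)\,d\hmu(x).
\]
Its second marginal is $\hnu$, with conditional measures $\pi_y=K(\cdot,y)\hmu/Z(y)$. Denote its first marginal by $\rho\hmu$. Integrating Lemma \ref{lem:quad}(iii) over $x'$ gives $\int K\,d(\hmu-\mu)=O(\tau)$, and likewise $\int K\,d(\hnu-\nu)=O(\tau)$. Since $Q$ is Lipschitz, \eqref{eq:laplace} implies
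\begin{equation}\label{eq:pointwise}
1/Z=Q+O(\tau),\qquad\rho=e^{\dot u}+O(\tau).
\end{equation}

\subsection{A total variation at scale $\ell$}
For a bounded Borel function $b$ on $X$, define
\[
[b]:=\ell^{-1}\int_Y\iint|b(x)-b(x')|\,d\pi_y(x)\,d\pi_y(x')\,d\hnu(y).
\]

\begin{lem}\label{lem:smooth}
For every such $b$ there is $\zeta\in C^\infty(X)$ with $\|\nabla\zeta\|_1\le C[b]$ and $\|b-P\zeta\|_{L^1(\hmu)}\le C\ell[b]$.
\end{lem}
\begin{proof}
Take a maximal $L\ell$-separated set $\{x_i\}$, the balls $B_i=B(x_i,2L\ell)$, and a subordinate partition of unity $\phi_i$ with $|\nabla\phi_i|\le C/\ell$. The balls $3B_i$ have bounded overlap, and $\hmu(B_i)$ is comparable to $\ell^n$. Put $\beta(y)=\int b\,d\pi_y$, and let $\beta_i$ be the $\hnu$-average of $\beta$ over $B_i'=B(Fx_i,L\ell)$. On $3B_i\times B_i'$ we have $K/Z\ge\ell^{-n}/C$. Thus
\[
\sum_i\int_{3B_i}|b-\beta_i|\,d\hmu\le C\int|b(x)-\beta(y)|\,d\pi\le C\ell[b].
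\]
If $B_i$ meets $B_j$, then $B_i\subset3B_j$. So the sum of $\ell^n|\beta_i-\beta_j|$ over all such pairs is also at most $C\ell[b]$. Consequently $\zeta=\sum\beta_i\phi_i$ satisfies
\[
\sum_i\ell^n\sup_{B_i}\big(|\zeta-\beta_i|+\ell|\nabla\zeta|\big)\le C\ell[b],
\]
which contains the first claim. For $x,x''\in B_i$ we have $H(x,x')\le\Gamma(x'',x')$. Averaging over $x''$ gives
\[
|P\zeta(x)-\beta_i|\le\sup_{B_i}|\zeta-\beta_i|+\ell^{-n}\int_{B_i}\int_X\Gamma(x'',x')|\zeta(x')-\zeta(x'')|\,dx'dx''.
\]
Integrate over $x\in B_i$ against $\hmu$, sum over $i$ and use \eqref{eq:transl} to get the second claim.
\end{proof}

\begin{lem}\label{lem:nash}
(Nash type inequality). Let $\sigma\hmu$ be a probability measure with $\sigma\le C$. If $b\ge0$, $\int b\,\sigma d\hmu=1$ and $[b]\le s\le\ell^{-1/2}$, then
\[
-\log\int\sqrt b\;\sigma d\hmu\le C\min\big\{\log(2+s),\ s\ell+s^{1+1/(2n+1)}\big\}.
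\]
\end{lem}
\begin{proof}
Let $\zeta$ be as in Lemma \ref{lem:smooth} and let $R\in[\ell,1]$. The function $P\zeta-P_{R^2}\zeta=P(\zeta-P_{R^2-\ell^2}\zeta)$ has norm at most $CRs$ in $L^1(\hmu)$. The oscillation of $P_{R^2}\zeta$ is at most $CR^{-n}s$. Let $b_2$ be $P_{R^2}\zeta$ minus its $\sigma\hmu$-mean. Then
\[
b=1+b_1+b_2,\qquad\|b_1\|_{L^1(\sigma\hmu)}\le C'Rs,\qquad\|b_2\|_\infty\le C'R^{-n}s .
\]
First take $R=\min\{1,1/(2C's)\}$ and put $M=1+\|b_2\|_\infty$. Then $\sqrt{Mb}\ge\min\{b,M\}\ge b-|b_1|$, so $\int\sqrt b\,\sigma d\hmu\ge1/(2\sqrt M)$. This proves the logarithmic bound, and hence the whole lemma for $s\ge1$.

For $s<1$ use $(\sqrt b-1)^2\le\min\{|b-1|,|b-1|^2\}\le2|b_1|+4b_2^2$. It gives
\[
1-\int\sqrt b\,\sigma d\hmu=\frac12\int(\sqrt b-1)^2\sigma d\hmu\le C(Rs+R^{-2n}s^2).
\]
Take $R=\max\{\ell,s^{1/(2n+1)}\}$. Since we already know that $\int\sqrt b\,\sigma d\hmu\ge1/C$, the result follows.
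\end{proof}

\subsection{Correcting the first marginal}

\begin{prop}\label{prop:coupling}
Let $\sigma\hmu$ be a probability measure with $\sigma=e^{\dot u}+O(\delta)$. There is a Borel function $\chi$ on $X\times Y$ with $|\chi|\le C\tau$ such that $(1+\chi)\pi$ has marginals $\sigma\hmu$ and $\hnu$.
\end{prop}
\begin{proof}
\emph{Step 1: the density of $(P\otimes P)(\pi-\pi^c)$ at $(x',y')$ is at most $\tau\Gamma(x',Gy')$ in absolute value.}

Fix $(x',y')$ and put
\[
\Pi(x,y)=K(x,y)H(x,x')H(y,y')\le\Gamma(x,x')\Gamma(y,y')\Gamma(x',Gy').
\]
By \eqref{eq:pointwise}, both $1/Z(y)$ and $Q(y)$ are $Q(y')+O(\tau+d(y,y'))$. Up to an admissible error the density is therefore $Q(y')\int\Pi\,d(\hmu\otimes\hnu-\mu\otimes\nu)$. Write the last measure as $(\hmu-\mu)\otimes\hnu+\mu\otimes(\hnu-\nu)$. By Lemma \ref{lem:quad}(iii) on $X$ and on $Y$, the integral is bounded by
\[
\tau\int\Gamma(x',Gy)H(y,y')\,d\hnu(y)+\tau\int\Gamma(y',Fx)H(x,x')\,d\mu(x)\le\tau\Gamma(x',Gy').
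\]

\emph{Step 2: $|\int P\zeta\,(\rho-\sigma)\,d\hmu|\le C\delta\|\nabla\zeta\|_1$ for $\zeta\in C^1(X)$.}

Both $\rho\hmu$ and $\sigma\hmu$ have mass one. So we may assume that $\zeta$ has mean zero and $\|\nabla\zeta\|_1=1$, whence $\|\zeta\|_1\le C$. Let $\tilde\zeta=\zeta\circ G$. By Step 1 and \eqref{eq:transl},
\[
\Big|\int\big(P\zeta(x)-P\tilde\zeta(y)\big)\,d(\pi-\pi^c)\Big|\le\tau\iint|\zeta(x')-\zeta(Gy')|\,\Gamma(x',Gy')\,dx'dy'\le C\tau\ell=C\delta .
\]
By \eqref{eq:laplace} and Lemma \ref{lem:quad}(i),
\[
\int P\tilde\zeta(y)\,d(\pi-\pi^c)=\int P\tilde\zeta\,d(\hnu-\nu)+O(\ell^2)=O(\delta).
\]
Adding the two estimates and using \eqref{eq:laplace} again, we find
\begin{equation}\label{eq:weak}
\int P\zeta\,\rho\,d\hmu=\int P\zeta\;e^{\dot u}\,d\mu+O(\delta).
\end{equation}

It remains to replace $\mu$ by $\hmu$ on the right. With $r=e^{\dot u}$, the value of $P(r\zeta)-Pr\,P\zeta$ at $x$ is
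\[
\frac12\iint H(x,x')H(x,x'')\,(r(x')-r(x''))\,(\zeta(x')-\zeta(x''))\,dx'dx''.
\]
By Lemma \ref{lem:quad}(ii) and \eqref{eq:transl}, this function has norm $O(\ell^2)$ in $L^1(\mu+\hmu)$. Also $Pr=r+O(\ell^2)$. Hence Lemma \ref{lem:quad}(i) gives
\[
\int r\,P\zeta\,d(\hmu-\mu)=\int P(r\zeta)\,d(\hmu-\mu)+O(\ell^2)=O(\delta).
\]
Together with \eqref{eq:weak} and $\sigma=r+O(\delta)$, this proves Step 2.

\emph{Step 3: conclusion.}

Given a bounded $b$, split it as $(b-P\zeta)+P\zeta$ according to Lemma \ref{lem:smooth}. Apply the pointwise bound $|\sigma-\rho|\le C\tau$ to the first part and Step 2 to the second. For every bounded $\beta$ on $Y$ we obtain
\[
\Big|\int b\,(\sigma-\rho)\,d\hmu\Big|\le C\tau\ell[b]\le2C\tau\int|b(x)-\beta(y)|\,d\pi .
\]
So $b-\beta\mapsto\int b(\sigma-\rho)d\hmu$ is a well-defined functional of norm $O(\tau)$ on a subspace of $L^1(\pi)$. By the Hahn--Banach theorem it is represented by a function $\chi=O(\tau)$. The marginals of $\chi\pi$ are then $(\sigma-\rho)\hmu$ and $0$.
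\end{proof}

\section{Convergence of the iteration towards the parabolic equation}\label{sec:conv}

\begin{thm}\label{thm:general}
Let $u_t$ be a regular solution on $J$. There are $a,\delta_0,C>0$ with the following property. If $\hmu,\hnu$ are probability measures and $k^{-1}+\eta(a/k)\le\delta_0$, then
\[
\sup_X|u^{(k)}_m-u_{m/k}|\le C\big(k^{-1}+\eta(a/k)\big)\qquad\text{whenever }m/k\in J.
\]
\end{thm}

\subsection{The scales and the equation for the error}
With $\e=1/k$ and $C_0$ as in \eqref{eq:contr}, set
\[
\delta=2C_0\big(\e+\eta(a\e)\big),\qquad\ell=\max\{\sqrt\e,\ \delta/\tau_0\}.
\]
We always assume that $\delta$ is sufficiently small, in particular with respect to $\tau_0$. Then $\ell^2\le\delta/2$, and $\eta(a\ell^2)\le C_0\eta(a\e)\le\delta/2$. Thus \eqref{eq:scales} holds and
\[
\e\le\ell^2\le\delta\le\ell .
\]

Subtracting the same constant from the two transforms \eqref{eq:T} does not change $S$. In this section we subtract $n\e\log\ell$ and keep the notation. By Lemma \ref{lem:quad}(ii), and since $\e\le\ell^2$,
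\[
C^{-1}e^{-C\ell^2/\e}\le\ell^{-n}\int e^{-D_t(x,y)/\e}\,d\hmu(x)\le C .
\]
Hence, for a constant $C_1$ and all $t\in J$,
\begin{equation}\label{eq:soft}
|T_{\hmu}u_t-v_t|\le C_1\delta,\qquad|T_{\hnu}v_t-u_t|\le C_1\delta .
\end{equation}
In particular the transforms preserve boundedness.

Let $t_j=j\e$. When $t_{j+1}\in J$, define the probability measure
\[
\hmu_j=\sigma_j\hmu,\qquad\sigma_j=\mathcal Z_j^{-1}\exp\big((u_{t_{j+1}}-u_{t_j})/\e\big),
\]
where $\mathcal Z_j$ is the normalizing constant. Lemma \ref{lem:quad}(i) implies that $|\int\zeta\,d(\hmu-\mu)|\le C\delta\|\zeta\|_{C^2}$. Apply this to $\zeta=e^{\dot u_{t_j}}-1$, which has $\mu$-mean zero by (R2). Using (R3) we get
\begin{equation}\label{eq:sigma}
|\log\mathcal Z_j|\le C\delta e^{-2\gamma t_j},\qquad\sigma_j=e^{\dot u_{t_j}}+O(\delta),\qquad|\log(\sigma_{j+1}/\sigma_j)|\le C\e\,e^{-2\gamma t_j}.
\end{equation}
The last bound holds for the unnormalized densities by the estimate on $\ddot u$, and therefore also for their integrals.

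So Proposition \ref{prop:coupling} applies to $\sigma_j$ at time $t_j$. We now fix $\tau_0$ so small that the resulting function satisfies $|\chi|+\tau\le1/2$. From here on constants may depend on $\tau_0$.

Let $U_j=S^jU_0$, with $U_0$ bounded, and put
\[
w_j=U_j-u_{t_j}+\e\sum_{i<j}\log\mathcal Z_i .
\]
By \eqref{eq:sigma} the last term is $O(\delta)$, uniformly in $j$. For a given $j$, write $D=D_{t_j}$ and
\[
Z^\e(y)=\int e^{-D(x,y)/\e}d\hmu(x),\qquad\pi^\e_y=\frac{e^{-D(\cdot,y)/\e}}{Z^\e(y)}\,\hmu,\qquad\check w(y)=-\e\log\int e^{-w_j/\e}\,d\pi_y^\e .
\]
Substituting $c=D-u_{t_j}-v_{t_j}$ in \eqref{eq:T}, the relation $U_{j+1}=SU_j$ becomes
\begin{equation}\label{eq:error}
\sigma_j(x)\,e^{w_{j+1}(x)/\e}=\int\frac{e^{-D(x,y)/\e}}{Z^\e(y)}\,e^{\check w(y)/\e}\,d\hnu(y).
\end{equation}

\subsection{An energy inequality for one step}

\begin{lem}\label{lem:step}
Let $0<p\le\log(1/\delta)$ and $b=e^{pw_j/\delta}$. Then, with $[b]$ taken at time $t_j$,
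\[
\int e^{pw_{j+1}/\delta}\,d\hmu_j\le(1+C\e p^2)\int b\,d\hmu_j-\frac\e2\min\{p,1\}\,[b].
\]
\end{lem}
\begin{proof}
Put $\theta=p\e/\delta$, so that $b=e^{\theta w_j/\e}$, and put $M=\int b\,d\hmu_j$. Let $\chi$ be the function that Proposition \ref{prop:coupling} associates with $\sigma_j$. Note that $\int\chi(\cdot,y)\,d\pi_y=0$ for $\hnu$-almost every $y$.

\emph{Step 1: the first half of the step satisfies}
\begin{equation}\label{eq:half}
\int e^{\theta\check w/\e}\,d\hnu\le(1+Cp\delta)M-\frac\delta2[b].
\end{equation}

We tilt the corrected coupling towards small values of $b$. Set
\[
s_y(x)=\int\operatorname{sign}(b(x')-b(x))\,d\pi_y(x'),\qquad\kappa_y=(1+\chi(\cdot,y)+\tau s_y)\,\pi_y .
\]
By antisymmetry, $\int s_y\,d\pi_y=0$ and $\int bs_y\,d\pi_y=-\frac12\iint|b(x)-b(x')|\,d\pi_yd\pi_y$. So $\kappa_y$ is a probability measure for almost every $y$, and
\begin{equation}\label{eq:gain}
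\int_Y\int b\,d\kappa_y\,d\hnu(y)=M-\frac\delta2[b].
\end{equation}

We claim that the relative entropy satisfies $\KL(\kappa_y|\pi_y^\e)\le C\delta^2/\e$. First,
\[
\KL(\kappa_y|\pi_y)\le\int(\chi+\tau s_y)^2d\pi_y\le C\tau^2\le C\delta^2/\e .
\]
If $\ell^2=\e$, then $\pi_y=\pi_y^\e$ and the claim follows. Otherwise $\ell=\delta/\tau_0$. Since $e^{-D/\e}\le e^{-D/\ell^2}$, we have $\log(d\pi_y/d\pi_y^\e)\le D/\e$. Moreover $DK\le\ell^2\Gamma(x,Gy)$, so $\int D\,d\kappa_y\le C\ell^2\le C\delta^2$. The claim follows in this case too.

By the Gibbs variational principle, $\check w(y)\le\int w_j\,d\kappa_y+\e\KL(\kappa_y|\pi_y^\e)$. Jensen's inequality then gives
\[
e^{\theta\check w(y)/\e}\le e^{Cp\delta}\int b\,d\kappa_y .
\]
Since $p\delta\le1$, integration and \eqref{eq:gain} give \eqref{eq:half}.

\emph{Step 2: the case $\theta\le1$.}

Let $R=e^{(w_{j+1}-w_j)/\e}$. By concavity, $e^{\theta w_{j+1}/\e}=bR^\theta\le(1-\theta)b+\theta bR$. By \eqref{eq:error} and Jensen's inequality,
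\[
\int bR\,d\hmu_j=\int_Ye^{\check w(y)/\e}\int\big(e^{-w_j/\e}\big)^{1-\theta}d\pi_y^\e\,d\hnu(y)\le\int e^{\theta\check w/\e}\,d\hnu .
\]
Using \eqref{eq:half}, the left side of the lemma is at most $(1+C\theta\delta p)M-\theta\delta[b]/2$. This is enough, because $\theta\delta=\e p$.

\emph{Step 3: the case $\theta>1$.}

If $\ell$ were equal to $\delta/\tau_0$, we would have $\theta\le p\ell^2/\delta=p\delta/\tau_0^2\le1$. Hence $\ell^2=\e$ and $\pi^\e_y=\pi_y$. For $\hmu$-almost every $x$, formula \eqref{eq:error} now says that $e^{w_{j+1}(x)/\e}$ is the mean of $e^{\check w/\e}/(1+\chi)$ with respect to the conditional measure of $(1+\chi)\pi$ given $x$. By convexity,
\[
\int e^{\theta w_{j+1}/\e}\,d\hmu_j\le\int_Ye^{\theta\check w(y)/\e}\int(1+\chi)^{1-\theta}\,d\pi_y\,d\hnu(y).
\]
Here $\theta\tau=p\sqrt\e\le1$. Since $\chi$ has $\pi_y$-mean zero, Taylor's formula bounds the inner integral by $1+C\theta^2\tau^2=1+C\e p^2$. Now use \eqref{eq:half}, together with $p\delta=\e p^2/\theta\le\e p^2$ and $\delta\ge\e$.
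\end{proof}

\subsection{Moser iteration}

\begin{prop}\label{prop:onesided}
Let $t_{m+1}\in J$. Assume that $U_0\le u_0+C_1\delta$ and that $|U_j-u_{t_j}|\le2$ for all $j\le m$. Then $T_{\hmu}U_m\ge v_{t_m}-C\delta$ on $Y$, with $C$ independent of $m$.
\end{prop}
\begin{proof}
For $j\le m$ put
\[
M_j(p)=\int e^{pw_j/\delta}\,d\hmu_j,\qquad\Phi_j(p)=p^{-1}\log M_j(p),\qquad p_j=e^{-\gamma t_j},\qquad p^*=\log(1/\delta).
\]
The function $\Phi_j$ is non-decreasing in $p$, and $\Phi_0\le C_1$. By Lemma \ref{lem:step} and the last bound in \eqref{eq:sigma}, for $j<m$ and $p_{j+1}\le p\le p^*$ we have
\begin{equation}\label{eq:rec}
M_{j+1}(p)\le(1+C\e p^2)M_j(p)-\frac\e2\min\{p,1\}\,[e^{pw_j/\delta}].
\end{equation}
In particular $\Phi_{j+1}(p)\le\Phi_j(p)+C\e p$ in this range.

\emph{Step 1: there is $C_2\ge C_1$ such that $\Phi_j(p)\le C_2$ for $p\le\max\{p_j,\delta^2\}$.}

We have $\Phi_{j+1}(p_{j+1})\le\Phi_j(p_j)+C\e p_{j+1}$ and $\sum_j\e p_j\le C$. Hence $\Phi_j(p_j)\le C$. By Jensen's inequality, $\int w_j\,d\hmu_j\le C\delta$. The oscillation of $w_j$ is at most $4$, so Hoeffding's lemma gives $\Phi_j(p)\le C+2p/\delta^2$ for all $p$. This proves Step 1.

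\emph{Step 2: $\Phi_m(p^*)\le C$.}

Let $\Psi(p)=\max\{C_2,\Phi_0(p),\dots,\Phi_m(p)\}$. We claim that for $p\le p^*$
\begin{equation}\label{eq:double}
\Psi(p)\le\Psi(p/2)+C\omega(p)+C\e p,\qquad
\omega(p):=\begin{cases}\ell+p^{1/(2n+1)},&p\le1,\\ p^{-1}\log(2+p),&p>1.\end{cases}
\end{equation}
We may assume that $\Psi(p)>C_2$. Let $j+1$ be the first index at which the maximum is attained. It is not $0$, and $p>p_{j+1}$ by Step 1. Since $M_{j+1}(p)>M_j(p)$, inequality \eqref{eq:rec} shows that $b=e^{pw_j/\delta}/M_j(p)$ satisfies
\[
[b]\le C(p+p^2)\le\delta^{-1/4}\le\ell^{-1/2}.
\]
By Lemma \ref{lem:nash} with $s=C(p+p^2)$,
\[
\Phi_j(p)-\Phi_j(p/2)=-\frac2p\log\int\sqrt b\,d\hmu_j\le C\omega(p).
\]
As $\Psi(p)=\Phi_{j+1}(p)\le\Phi_j(p)+C\e p$, this proves \eqref{eq:double}.

Apply \eqref{eq:double} to $p=p^*,p^*/2,\dots$ until $p\le\delta^2$, where $\Psi=C_2$. There are $O(p^*)$ terms, so $\Psi(p^*)\le C+C(\ell+\e)p^*$. This is bounded because $\e\le\ell\le\sqrt\delta$.

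\emph{Step 3: conclusion.}

Fix $y$ and let $B=B(G_{t_m}y,L\ell)$. Denote $\hmu$-averages over $B$ by $\langle\cdot\rangle$. Since $\hmu(B)\ge\ell^n/C$ and $\ell\ge\delta$, Jensen's inequality and Step 2 give
\[
\langle w_m\rangle\le\frac\delta{p^*}\log\big(C\ell^{-n}M_m(p^*)\big)\le C\delta .
\]
Restrict the integral defining $T_{\hmu}U_m(y)$ to $B$ and use Jensen's inequality once more:
\[
T_{\hmu}U_m(y)\ge v_{t_m}(y)+\e\log\big(\ell^{-n}\hmu(B)\big)-\langle D_{t_m}(\cdot,y)+U_m-u_{t_m}\rangle\ge v_{t_m}(y)-C\delta .\qedhere
\]
\end{proof}

\subsection{Conclusion of the proofs of Theorems \ref{thm:general} and \ref{thm:main}}
Let $U_j=u_j^{(k)}$ and $V_j=T_{\hmu}U_j$. Suppose that $t_{m+1}\in J$ and that $|U_j-u_{t_j}|\le1$ for all $j\le m$. The latter holds for $m=0$.

Proposition \ref{prop:onesided} gives $V_m\ge v_{t_m}-C\delta$. Applying $T_{\hnu}$ and using \eqref{eq:soft}, we get
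\[
U_{m+1}\le u_{t_m}+C\delta .
\]
The sequence $V_j$ is the Sinkhorn iteration with $X$ and $Y$ interchanged. By \eqref{eq:soft}, $V_0\le v_0+C_1\delta$ and $|V_j-v_{t_j}|\le2$ for $j\le m$. So the proposition applies to it too, and gives
\[
U_{m+1}=T_{\hnu}V_m\ge u_{t_m}-C\delta .
\]
Since $|u_{t_{m+1}}-u_{t_m}|\le C\e$, we obtain $|U_{m+1}-u_{t_{m+1}}|\le C\delta\le1$, with $C$ independent of $m$. Theorem \ref{thm:general} follows by induction.

By Example \ref{ex:torus}, this proves Theorem \ref{thm:main} when $k^{-1}+\eta(a/k)\le\delta_0$. In the remaining case it suffices to bound $u_m^{(k)}$ uniformly. The operator $S$ has a fixed point $U$ \cite[Proposition 2.8]{Be}. Its oscillation is at most $\sup c$, so after adding a constant $|U|\le\sup c$. Then $\|u_m^{(k)}-U\|_\infty\le\|u_0-U\|_\infty\le C$. \qed

\section{Grids on the torus and sharpness}\label{sec:grid}

\subsection{The upper bound in Theorem \ref{thm:grid}}
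By Theorem \ref{thm:main}, it is enough to prove the following.

\begin{lem}
For the grid discretization, $\eta(s)\le C(s+he^{-\pi^2s/h^2})$ for $0<s\le1$.
\end{lem}
\begin{proof}
Let $\bar\mu$ be obtained by spreading each atom of $\hmu$ uniformly over the cube of side $h$ centred at it. Then $W_\infty(\hmu,\bar\mu)\le Ch$. The density of $\bar\mu$ is bounded below and equals $e^{-f}+O(h)$. By \eqref{eq:contr} and Lemma \ref{lem:moser}, $W_\infty(P_s\hmu,P_s\mu)\le Ch$. This settles the case $s\le h^2$.

Let $s>h^2$ and $\varrho=e^{-2\pi^2s/h^2}$. By Poisson summation,
\[
\vartheta:=P_s\lambda_h=\sum_{j\in\Z^n}\varrho^{|j|^2}e^{2\pi ij\cdot x/h}.
\]
Hence $C^{-1}\le\vartheta\le C$ and $s|\nabla\vartheta|\le Cs\varrho/h\le Ch\sqrt\varrho$. Moreover $\vartheta-1=\operatorname{div}\xi$ for a smooth field with $|\xi|\le Ch\varrho$. A Taylor expansion of $e^{-f}$ under the Gaussian sum gives
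\[
P_s(e^{-f}\lambda_h)=e^{-f}\vartheta+s\nabla e^{-f}\cdot\nabla\vartheta+O(s).
\]
Finally, $\int e^{-f}d\lambda_h=1+O(h^2)$ and $P_s\mu=e^{-f}+O(s)$. Altogether,
\[
P_s\hmu-P_s\mu=\operatorname{div}(e^{-f}\xi)+O(s+h\sqrt\varrho),
\]
and Lemma \ref{lem:moser} applies. The same arguments work for $\hnu$.
\end{proof}

\subsection{The lower bound in Theorem \ref{thm:grid}}
If the data depend only on the first coordinate, the kernel factorizes and the iterates agree on $\Lambda_h$ with the one-dimensional ones. So we take $n=1$. The idea is to make the optimal map, on an interval, a translation that does not respect the grid.

Choose $u\in C^\infty(T^1)$ with $u''>-1$ and with $u'=1/4$ on a closed interval $\mathcal I$, whose midpoint we call $x_0$. For instance, let $u'$ be a mollification of the odd periodic piecewise linear function with values $0,\frac14,\frac14,0$ at $0,\frac1{16},\frac3{16},\frac12$. Choose a smooth $g$ with $\int e^{-g}=1$ and with $g'=1$ on $\mathcal I+\frac14$. Put
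\[
f(x)=g(x+u'(x))-\log(1+u''(x)).
\]
Then $\int e^{-f}=1$ and $u$ is a stationary solution of \eqref{eq:pde}. By uniqueness of the optimal transport potential we may assume, after adding a constant, that $u=u_\infty$.

The iterates converge uniformly to a fixed point $U$ of $S$ \cite[Theorem 2.9]{Be}. Let $E=\|U-u\|_\infty\le E(k,h)$ and $\varrho=e^{-2\pi^2\e/h^2}$. We have to show that $E\ge(\e+h\varrho)/C$ when $\e$ and $h$ are small. We may assume that $E\le c_0\max\{\e,h\}$, for a small constant $c_0$.

\emph{Step 1: touching $U$ from above.}

Let $\psi$ be smooth on $T^1$, equal to $(x-x_0)^2/2$ on $\mathcal I$ and positive elsewhere. Put $\phi=u+\kappa\psi$, where $\kappa=C'(E+\e^2)$. If the constant $C'$ is large, the maximum of $U-\phi$ over $\Lambda_h$ is attained in the middle half of $\mathcal I$. Translate the coordinate so that it is attained at $0$. The operator $S$ preserves order, commutes with constants, fixes $U$, and depends only on values on $\Lambda_h$. Hence $S\phi(0)\ge\phi(0)$.

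The normalizing constants of $\hmu$ and $\hnu$ are $1+O(h^4)$. With $\tilde\phi=\phi+\e f$, the inequality $S\phi(0)\ge\phi(0)$ therefore implies
\begin{equation}\label{eq:touch}
1-Ch^4\le\sum_{y\in\Lambda_h}e^{f(0)-g(y)}\,\frac{e^{-(c(0,y)+\tilde\phi(0))/\e}}{\sum_{x\in\Lambda_h}e^{-(c(x,y)+\tilde\phi(x))/\e}} .
\end{equation}

\emph{Step 2: reduction to a discrete Gaussian.}

On $\mathcal I$ we have
\[
\tilde\phi(x)=\tilde\phi(0)+qx+\kappa x^2/2,\qquad|q-\tfrac14-\e|\le\kappa .
\]
For $y$ near $\frac14$ we have $f(0)-g(y)=\frac14-y$.

Since $1+\tilde\phi''\ge1/C$, the function $c(\cdot,y)+\tilde\phi$ grows quadratically away from its minimum. If $y$ lies outside a small fixed neighbourhood of $\frac14$, its value at $0$ thus exceeds its values on some interval of fixed length by a fixed amount. The fraction in \eqref{eq:touch} is then at most $Che^{-1/(C\e)}$, so these $y$ contribute $O(\e^2)$.

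For the other $y$, restrict the sum in the denominator to $\mathcal I$, where the exponent is quadratic. Then extend this Gaussian sum to $h\Z$, which changes it by a factor $1+O(e^{-1/(C\e)})$. Let $z$ and $z'$ be independent random points of $h\Z$ with probabilities
\[
e^{-(z-q)^2/(2\e)}/\Theta(q),\qquad\Theta(s):=\sum_{z\in h\Z}e^{-(z-s)^2/(2\e)} .
\]
Completing the square, with $z=y$ and $z'=y-x$, and then using Jensen's inequality, we get
\begin{equation}\label{eq:model}
1-C(h^4+\e^2)\le\E_z\bigg[\frac{e^{1/4-z}}{\E_{z'}e^{-\kappa(z-z')^2/(2\e)}}\bigg]\le\E\big[e^{1/4-z}e^{\kappa(z-z')^2/(2\e)}\big].
\end{equation}

Suppose first that $\e\le h/20$. If $c_0$ is small, then $\kappa\le h/20$. Since $1/(4h)\equiv-1/4$ modulo $1$, it follows that
\begin{equation}\label{eq:window}
s/h\in[-\tfrac38,-\tfrac18]+\Z\qquad\text{for all }s\in[q-\e,q].
\end{equation}
Let $z_0\in h\Z$ be nearest to $q$. Then $(z-q)^2-(z_0-q)^2\ge(z-z_0)^2/4$ on $h\Z$, and the probability of $z_0$ is at most $C\min\{1,h/\sqrt\e\}$. Thus $\E e^{(z-z_0)^2/(C\e)}\le C$. If $\e>h/20$, then $h\le\sqrt\e$ and the same bound is immediate.

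In both cases the right side of \eqref{eq:model} is at most $\E e^{1/4-z}+C\kappa$. Completing the square again,
\[
\E e^{1/4-z}=e^{1/4-q+\e/2}\,\Theta(q-\e)/\Theta(q).
\]
Taking logarithms, we conclude that
\begin{equation}\label{eq:final}
\frac\e2+\log\frac{\Theta(q)}{\Theta(q-\e)}\le C(E+h^4+\e^2).
\end{equation}

\emph{Step 3: the theta function.}

By Poisson summation and Jacobi's triple product, $\Theta(s)$ is a positive multiple of
\[
\prod_{j\ge1}\big(1+2\varrho^{2j-1}\cos(2\pi s/h)+\varrho^{4j-2}\big).
\]
If $\e>h/20$, then $\varrho\le e^{-1/(C\e)}$. So the logarithm in \eqref{eq:final} and $h\varrho$ are both $O(\e^2)$.

If $\e\le h/20$, then $\sin(2\pi s/h)\le-1/\sqrt2$ on $[q-\e,q]$, by \eqref{eq:window}. Each factor of the product is at most $4$, and $1-\varrho^2\le4\pi^2\e/h^2$. Hence, on this interval,
\[
(\log\Theta)'\ge\frac{\pi}{\sqrt2\,h}\cdot\frac{\varrho}{1-\varrho^2}\ge\frac{h\varrho}{18\e},
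\]
and the logarithm in \eqref{eq:final} is at least $h\varrho/18$.

In both cases $\e+h\varrho\le C(E+h^4+\e^2)$. Since $\e+h\varrho\ge h^2/C$, the last two terms can be absorbed on the left. This proves \eqref{eq:lower}. \qed

\subsection{Proof of Corollary \ref{cor:constr}}
Put $r=1/(kh^2)$. If $A$ is large, the condition on $N$ makes $e^{-r/C}\le1/k$, so $E(k,h)\le C/k$ by \eqref{eq:upper}. For $m\ge Ak\log k$, \eqref{eq:apriori} gives $\|u_{m/k}-u_\infty\|_\infty\le C/k$. This proves the first statement. For the second, take $k$ to be a small multiple of $h^{-2}/\log(1/h)$.

For the data in \eqref{eq:lower}, an error $O(1/k)$ forces $r^{-1/2}e^{-2\pi^2r}\le Ck^{-1/2}$. Hence $r\ge(\log k)/C$ for large $k$, that is, $N\ge(k\log k)^{n/2}/C$. Finally, if $4\pi^2r\ge\log(1/h)$, then $1/k\ge h^2\log(1/h)/(4\pi^2)$. Otherwise $he^{-2\pi^2r}\ge h^{3/2}$. In both cases the error is at least $h^2\log(1/h)/C$. \qed

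\section{Outlook}\label{sec:outlook}
The constants in the exponents of \eqref{eq:upper} and \eqref{eq:lower} differ, and we have not determined the best one for given data. The lower bound uses an interval on which the optimal map is a translation. It would be interesting to know whether the error is smaller when the derivative of the map is rarely in resonance with the grid. Likewise, the bound for random samples ignores cancellations between different scales, and we do not claim that it is optimal. Finally, the proof needs a regular parabolic solution, and gives no information after a singularity has formed.

\appendix
\section{Proof of Lemma \ref{lem:quad}(iii)}

Fix $y$ and put $z=Gy$, $A=A_X(y)$ and $\Sigma=(I+A)^{-1}\ge2aI$. Use normal coordinates centred at $z$, on a ball $\Omega$ of small fixed radius. For a positive matrix $B$, let $\varphi_B$ be the centred Gaussian density on $\R^n$ with covariance $\ell^2B$.

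For $x,x'\in\Omega$ we have $D(x,y)=\frac12Ax\cdot x+O(|x|^3)$ and $d(x,x')^2=|x-x'|^2(1+O(|x|+|x'|))$. The volume density is $1+O(|x|)$. By \eqref{eq:heat} and the inequality $|e^{-s}-e^{-s'}|\le|s-s'|e^{-\min\{s,s'\}}$, it follows that
\begin{equation}\label{eq:freeze}
\begin{aligned}
K(x,y)&=(\det A)^{-1/2}\varphi_{A^{-1}}(x)+O(\ell)\,\Gamma(x,z),\\
H_{r\ell^2}(x,x')&=\varphi_{rI}(x-x')+O(\ell+|x|+|x'|)\,\Gamma(x,x'),\qquad r\in\{a,1\}.
\end{aligned}
\end{equation}
We also use the identities
\[
\varphi_{A^{-1}}(x)\varphi_I(x-x')=\varphi_{I+A^{-1}}(x')\,\varphi_\Sigma(x-\Sigma x'),\qquad\varphi_\Sigma=\varphi_{aI}*\varphi_{\Sigma-aI}.
\]

Fix $x'$. If $x'\in\Omega$, let $\psi(x)$ be the product of
\[
(\det A)^{-1/2}\varphi_{I+A^{-1}}(x')\,\varphi_{\Sigma-aI}(x-\Sigma x')
\]
with a fixed cut-off function, supported in $\Omega$ and equal to $1$ on $\frac12\Omega$. If $x'\notin\Omega$, let $\psi=0$. Since $|x|^2+|x'|^2\le C(|x'|^2+|x-\Sigma x'|^2)$, we have
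\[
|\psi(x)|+\ell|\nabla\psi(x)|\le\Gamma(x,z)\Gamma(x',z).
\]
By \eqref{eq:freeze} and the two identities, for all $x\in X$,
\[
K(x,y)H(x,x')=P_{a\ell^2}\psi(x)+O(\ell)\,\Gamma(x,z)\Gamma(x',z).
\]
Here every contribution in which $x$, $x'$ or the variable of integration lies outside $\frac12\Omega$ is part of the error term, because $\Gamma(\cdot,z)\le\ell\,\Gamma(\cdot,z)$ there, after enlarging the constant.

Integrate against $\hmu-\mu$, using \eqref{eq:Q0} for the first term and Lemma \ref{lem:quad}(ii) for the second. The result is at most $(\delta/\ell+\ell)\,\Gamma(x',z)\le\tau\,\Gamma(x',z)$ in absolute value. \qed

\begin{thebibliography}{99}
\bibitem{Al} N. D. Alikakos, \emph{$L^p$ bounds of solutions of reaction-diffusion equations}, Comm. Partial Differential Equations 4 (1979), 827--868.
\bibitem{BGV} N. Berline, E. Getzler, M. Vergne, \emph{Heat kernels and Dirac operators}, Springer, 1992.
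\bibitem{Be} R. J. Berman, \emph{The Sinkhorn algorithm, parabolic optimal transport and geometric Monge--Amp\`ere equations}, Numer. Math. 145 (2020), 771--836; arXiv:1712.03082.
\bibitem{BGL} S. Bobkov, I. Gentil, M. Ledoux, \emph{Hypercontractivity of Hamilton--Jacobi equations}, J. Math. Pures Appl. 80 (2001), 669--696.
\bibitem{BIK} D. Burago, S. Ivanov, Y. Kurylev, \emph{A graph discretization of the Laplace--Beltrami operator}, J. Spectr. Theory 4 (2014), 675--714.
\bibitem{CDV} L. Chizat, A. Delalande, T. Va\v skevi\v cius, \emph{Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings}, arXiv:2407.01202.
\bibitem{CRLVP} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard, G. Peyr\'e, \emph{Faster Wasserstein distance estimation with the Sinkhorn divergence}, arXiv:2006.08172.
\bibitem{Cu} M. Cuturi, \emph{Sinkhorn distances: lightspeed computation of optimal transport}, Adv. Neural Inf. Process. Syst. 26 (2013).
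\bibitem{DKPS} N. Deb, Y.-H. Kim, S. Pal, G. Schiebinger, \emph{Wasserstein mirror gradient flow as the limit of the Sinkhorn algorithm}, arXiv:2307.16421.
\bibitem{DDD} G. Deligiannidis, V. De Bortoli, A. Doucet, \emph{Quantitative uniform stability of the iterative proportional fitting procedure}, arXiv:2108.08129.
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein, D. Slep\v cev, \emph{Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator}, Found. Comput. Math. 20 (2020), 827--887.
\bibitem{GG} Z. Goldfeld, K. Greenewald, \emph{Gaussian-smoothed optimal transport: metric structure and statistical efficiency}, Proc. AISTATS (2020).
\bibitem{KSW} Y.-H. Kim, J. Streets, M. Warren, \emph{Parabolic optimal transport equations on manifolds}, Int. Math. Res. Not. (2012); arXiv:1008.3824.
\bibitem{LR} P. L\'opez-Rivera, \emph{A uniform rate of convergence for the entropic potentials in the quadratic Euclidean setting}, arXiv:2502.00084.
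\bibitem{Mo64} J. Moser, \emph{A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math. 17 (1964), 101--134.
\bibitem{Mo65} J. Moser, \emph{On the volume elements on a manifold}, Trans. Amer. Math. Soc. 120 (1965), 286--294.
\bibitem{PC} G. Peyr\'e, M. Cuturi, \emph{Computational optimal transport}, Found. Trends Mach. Learn. 11 (2019), 355--607.
\bibitem{RS} M.-K. von Renesse, K.-T. Sturm, \emph{Transport inequalities, gradient estimates, entropy and Ricci curvature}, Comm. Pure Appl. Math. 58 (2005), 923--940.
\bibitem{Wa} G. Wang, \emph{Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization}, arXiv:2607.00665.
\end{thebibliography}

\end{document}
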